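# Optimal Computation and Communication for Quantized Distributed Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

When $M$ machines minimize an average of $N$ smooth convex functions with condition number $\kappa$, they pay for gradient evaluations and for messages. Kunstner [2017] obtained linear convergence from quantized updates and asked how one cost can be exchanged for the other. We answer this question for $\kappa\ge N$, and find that the answer depends on how many times the data is stored.

With one copy there is no trade-off. A single fully quantized method is optimal, up to constants, in parallel time, total work, rounds and messages. It sends $\Theta(\sqrt{M\kappa})$ messages per digit of accuracy. A second copy lowers this to $O(\sqrt\kappa\log^2M)$, and a third to $\Theta(\sqrt\kappa)$, with no dependence on the number of machines. When every machine stores all the data, a trade-off appears: time multiplied by messages is $\kappa$, up to logarithmic factors. The lower bounds hold for all randomized first-order protocols.

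## 1 Introduction

Training a convex model on $N$ samples amounts to solving

$$\min_{x\in\mathbb R^D} f(x),\qquad f(x)=\frac1N\sum_{i=1}^N f_i(x).$$

When the samples are spread over $M$ machines, both the gradient computations and the exchanges between machines take time. Sampling makes the first cheaper and quantization makes the second cheaper. Both add noise, so saving on one appears to require spending on the other.

Our starting point is the report of Kunstner [2017]. It quantizes the difference between each local gradient and a running estimate of it, and proves that this feedback restores linear convergence. Its main open question is how to balance sampling against quantization, so that an algorithm fits the relative prices of computation and communication in a given system. Later work reached the best possible computation [Allen-Zhu, 2017] and, within a class of algorithms, the best possible communication [Li et al., 2020, He et al., 2023]. These results use different methods, and to our knowledge it was not known which pairs of costs can be achieved together.

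We determine these pairs in three settings. All costs are per constant-factor reduction of the error.

- **Partitioned data.** Parallel time $O(\sqrt\kappa+\sqrt{N\kappa}/M)$ is compatible with $O(\sqrt{M\kappa})$ messages, of $O(D)$ bits on average. Neither the time nor the number of messages can be lowered by raising the other.
- **Two or three copies of the data.** The number of messages falls by a factor of about $\sqrt M$. With three copies, the whole system sends $O(1)$ messages per iteration on average, while keeping the iteration count of accelerated gradient descent and the optimal parallel time.
- **Shared data.** Time $T$ and number of messages $C$ can be exchanged along the curve $TC\approx\kappa$, and no better exchange is possible.

All three upper bounds come from one accelerated method, which needs a gradient estimate of relative variance about $4^{-j}$ only once every $2^j$ iterations.

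The paper is organized as follows.

Section 2 fixes the notation and recalls the sequential methods we use.

Section 3 defines the distributed model, reviews earlier results and explains the obstacle to combining them.

Section 4 states the main theorems, and gives the algorithm and its analysis.

Section 5 discusses the limits of the results.

Appendix A proves the lower bounds, and Appendix B collects standard inequalities.

## 2 Background on Convex Optimization

### 2.1 Problem definition

Each $f_i$ is convex with a $\beta$-Lipschitz gradient, and the average $f$ is $\alpha$-strongly convex. Both constants are known, and $\kappa=\beta/\alpha$. No similarity between samples is assumed. We write $x^*$ for the minimizer, $h(x)=f(x)-f(x^*)$ for the optimality gap, and

$$\mathcal B(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle,\qquad \rho(x,y)^2=\frac1N\sum_{i=1}^N\|\nabla f_i(x)-\nabla f_i(y)\|^2 .$$

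For a target accuracy $\epsilon$, let $\Lambda=\ln(1/\epsilon)$. The symbols $O$ and $\Omega$ hide universal constants only, and $(u)_+=\max(u,0)$.

### 2.2 Gradient methods

**Acceleration.** Accelerated gradient descent needs $O(\sqrt\kappa\Lambda)$ full gradients [Nesterov, 2004].

**Variance reduction.** SVRG [Johnson and Zhang, 2013] computes the full gradient at an anchor $w$ and samples only the difference $\nabla f(x)-\nabla f(w)$. With $s$ samples, the variance is at most $\rho(x,w)^2/s$. Katyusha [Allen-Zhu, 2017] accelerates this scheme by pulling the iterates towards the anchor, and needs $O((N+\sqrt{N\kappa})\Lambda)$ sample gradients. Zhou et al. [2018] use several nested anchors for non-convex problems. We borrow both the pull and the nested anchors.

## 3 Previous Work on Computation and Communication

### 3.1 Distributed Problem Definition

**Definition 1** (Placements). *For $r\in\{1,2,3\}$, let $P=\binom Mr$ and assume that $P$ divides $N$. The $r$-fold placement splits the samples into $P$ equal blocks $I_S$, one for each set $S$ of $r$ machines, and stores $I_S$ on the machines of $S$. In the shared placement, every machine stores every sample.*

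The 1-fold placement is the usual partition. In the $r$-fold placement, machine $m$ stores $n=rN/M$ samples. We write $F_m$ for their average, so that $f=\frac1M\sum_mF_m$. The placement is fixed before the functions are chosen, and setting it up is not charged.

As in Kunstner [2017], a message goes to all machines and is counted once.

**Definition 2** (Protocols and their costs). *A protocol runs in steps. In a step, each machine may query the value and gradient of one stored sample at any point, and may then broadcast one message. Its actions are arbitrary measurable functions of a common random seed, its own answers and the messages of earlier steps. At the end, machine 1 outputs $\hat x$.*

*The time $T$ is the number of steps, the work $W$ is the number of queries, $C$ is the number of messages, and the number of rounds $R$ is the number of steps containing a message. All four are worst-case counts. The protocol is $\epsilon$-accurate if, on every instance,*

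$$\mathbb E[h(\hat x)]\le\epsilon\Delta,\qquad \Delta=h(0)+\frac1{\beta N}\sum_{i=1}^N\|\nabla f_i(0)\|^2 .$$

The second term of $\Delta$ replaces the assumption in Kunstner [2017] that the initial local gradients are known exactly to all machines.

### 3.2 Quantization

**Lemma 3** (Quantization operator, Alistarh et al. [2017]). *For $0<b\le1$ there is a random map $Q_b$ with $\mathbb E[Q_b(x)]=x$ and $\mathbb E\|Q_b(x)-x\|^2\le b\|x\|^2$, whose value is described by $\|x\|$ and $O(D\log(2/b))$ bits.*

This is their operator with $\lceil\sqrt{D/b}\rceil$ levels. It produces an integer vector of $\ell_1$-norm $O(D/\sqrt b)$, and there are $(2/b)^{O(D)}$ such vectors. Following the usual convention, we neglect the floating-point rounding of the norm and absorb its length in the bit count. Different calls to $Q_b$ use independent randomness.

### 3.3 Earlier results

**Partitioned data.** Quantized gradient differences are also the basis of DIANA [Mishchenko et al., 2019], which was combined with sampling by Horváth et al. [2019] and accelerated by Li et al. [2020]. He et al. [2023] showed that the accelerated version, ADIANA, transmits the equivalent of about $\sqrt{M\kappa}\,\Lambda$ vectors. They also showed this to be optimal among linear-span methods with independent unbiased compressors. ADIANA, however, computes a full local gradient at every iteration.

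Mini-batch Katyusha has optimal parallel time, but once its batch covers all machines, each of them sends a vector at every iteration. Qian et al. [2021] combine Katyusha with error compensation, and Hendrikx et al. [2020] optimize computation and rounds on a network. We know of no earlier method that attains the optimal time and the $\sqrt{M\kappa}$ communication together.

**Replicated data.** Placements indexed by sets of machines come from coded computing [Li et al., 2018]. There, and in communication-efficient gradient coding [Ye and Abbe, 2018], $r$ copies save a factor of order $r$. Bitar et al. [2020] use replication to build unbiased gradient estimates when some machines are late. Lee et al. [2017] save communication with a random partition and extra stored samples.

**Shared data.** Woodworth et al. [2021] characterize stochastic optimization when all machines sample one distribution and all communicate at fixed intervals. Our lower bound for shared data adapts their argument.

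### 3.4 The issue with reusing a noisy estimate

To save both resources, an expensive estimate must be used for many iterations, so the same error enters each of them. Kunstner [2017, footnote 1 and Appendix A] points out this dependence and removes it by sending a fresh quantized correction at every iteration. That costs $M$ messages per iteration.

An inexact proximal outer loop [Lin et al., 2015] can also absorb a persistent error. However, we need logarithmically many time scales, and losing a constant factor at each of them would cost a polynomial factor overall. The analysis below handles all the scales in one inequality.

## 4 Main Contribution

We begin with a simpler task: estimating the average of vectors $\delta_S$, one per block, when few machines speak. Let each machine be active independently with probability $q=k/M$. Set $\chi_m=1/q$ if machine $m$ is active, and $\chi_m=0$ otherwise.

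With one copy, we give block $\{m\}$ the weight $\chi_m$, and the relative variance is of order $1/k$. With two copies, we can give block $\{m,m'\}$ the weight

$$\chi_m+\chi_{m'}-\chi_m\chi_{m'}=1-(1-\chi_m)(1-\chi_{m'}).$$

This weight has mean one and vanishes when both holders are silent. The weights of different blocks are uncorrelated, even when the blocks share a machine. The relative variance is therefore of order $1/(q^2M^2)=1/k^2$. With $r$ copies it is of order $1/k^r$.

Suppose now that variance $4^{-j}$ is needed only once every $2^j$ iterations. Level $j$ then costs about $2^{-j}4^{j/r}$ messages per iteration. This grows with $j$ for $r=1$, is constant for $r=2$, and is summable for $r=3$. The rest of the section constructs a method with such a schedule and proves the following results.

**Theorem 4** (One, two or three copies). *Let $r\in\{1,2,3\}$, $M\ge2r$, $\kappa\ge\max(N,8)$ and $\epsilon\le\epsilon_0$, where $\epsilon_0$ is a universal constant.*

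*(a) For the $r$-fold placement, one $\epsilon$-accurate protocol that sends only quantized vectors achieves all the costs in row $r$, each multiplied by $O(\Lambda)$.*

| $r$ | Time $T$ | Work $W$ | Rounds $R$ | Messages $C$ | Total bits |
|---|---|---|---|---|---|
| 1 | $\sqrt\kappa+\sqrt{N\kappa}/M$ | $\sqrt{N\kappa}$ | $\sqrt\kappa$ | $\sqrt{M\kappa}$ | $D\sqrt{M\kappa}$ |
| 2 | $\sqrt\kappa\log^2M+\sqrt{N\kappa}/M$ | $\sqrt{N\kappa}$ | $\sqrt\kappa$ | $\sqrt\kappa\log^2M$ | $D\sqrt\kappa\log^3M$ |
| 3 | $\sqrt\kappa+\sqrt{N\kappa}/M$ | $\sqrt{N\kappa}$ | $\sqrt\kappa$ | $\sqrt\kappa$ | $D\sqrt\kappa$ |

*(b) For large enough $D$, each entry for $T$, $W$, $R$ and $C$, with the factors $\log M$ removed and multiplied by $\Omega(\Lambda)$, is a lower bound for every $\epsilon$-accurate protocol. This holds for messages of any length, and for every placement with at most $rN/M$ samples per machine.*

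**Theorem 5** (Shared data). *Let $N\ge2$, $\kappa\ge\max(N,8)$ and $\epsilon\le\epsilon_0$, and consider the shared placement.*

*(a) For every integer $B\ge1$ there is an $\epsilon$-accurate protocol, each of whose messages is one vector of $\mathbb R^D$, with*

$$T=O\Big(\big(B\sqrt\kappa\log N+\sqrt{N\kappa}/M\big)\Lambda\Big),\qquad C=O\Big(\frac{\sqrt\kappa\log^3N}{B}\Lambda\Big).$$

*There is also one with $T=O(\sqrt{N\kappa}\Lambda)$ and $C=0$.*

*(b) For large enough $D$, every $\epsilon$-accurate protocol has $T=\Omega((\sqrt\kappa+\sqrt{N\kappa}/M)\Lambda)$, and satisfies*

$$T=\Omega(\sqrt{N\kappa}\Lambda)\qquad\text{or}\qquad TC=\Omega\Big(\frac{\kappa\Lambda^2}{\log(2MT)}\Big).$$

In both lower bounds, the required dimension depends on $N$, $M$, $\kappa$, $\epsilon$ and the time budget $T$.

### 4.1 Multilevel Accelerated Algorithm

The method runs in stages of $K=2^J$ iterations, where $100\sqrt\kappa\le K<200\sqrt\kappa$. Set $a=10/K$ and $\gamma=1/\alpha$. The free parameters are positive shares $\theta_0,\dots,\theta_J$ that sum to one and satisfy $\theta_{j+1}\ge\theta_j/2$. They define

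$$\eta_j=\theta_j2^{-j},\qquad s_j=\eta_j^{-2}=4^j/\theta_j^2 .$$

Level $j$ is refreshed every $2^j$ iterations. At iteration $t$, its last refresh came just after iteration $\tau_j(t)=2^j\lfloor(t-1)/2^j\rfloor$. We also use the weights

$$A_t=2+a(t-1)-\sum_{j=1}^J\eta_j\big(\tau_j(t)+2^j-t+1\big),\qquad A_t'=A_t+a+\sum_{j=1}^J\eta_j .$$

Since $\tau_j(t)\le t-1$, we have $A_t\ge1$.

**Definition 6** (Estimate of precision $s$). *Given points $x$ and $y$, an $s$-estimate for $(x,y)$ is a random vector, drawn with fresh randomness, whose mean is $\nabla f(x)-\nabla f(y)$ and whose variance is at most $\rho(x,y)^2/s$.*

---

**Algorithm 1:** One stage of Multilevel Accelerated Gradient Descent with Feedback

**Parameters:** shares $\theta_0,\dots,\theta_J$.

**Requires:** a point $y_0$ and vectors $G_1,\dots,G_M$, all zero in the first stage.

**Result:** the point $y_K$ and the vectors $G_1^+,\dots,G_M^+$ for the next stage.

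*Update the top level:*

- With $b=\min(1/16,M/s_J)$, let $G_m^+=G_m+Q_b(\nabla F_m(y_0)-G_m)$ for each $m$.
- Let $d_J=\frac1M\sum_mG_m^+$. Let $z_t=y_0$ and $U_t=0$ for $t\le0$.

**for** $t=1,\dots,K$ **do**

1. *Choose the points.* Let $w_{j,t}=y_{\tau_j(t)}$ for $1\le j\le J$, and
$$w_{0,t}=x_t=\frac1{A_t'}\Big(A_ty_{t-1}+az_{t-1}+\sum_{j=1}^J\eta_jw_{j,t}\Big).$$
2. *Estimate the gradient.* For each $j<J$ such that $2^j$ divides $t-1$, replace $d_j$ by a new $s_j$-estimate for $(w_{j,t},w_{j+1,t})$. Let $g_t=\sum_{j=0}^Jd_j$.
3. *Take the step.* Let $U_t=U_{t-1}+ag_t$, and
$$z_t=z_0-\gamma\Big(2U_t-\sum_{j=0}^J\eta_j\sum_{l=1}^{2^j}U_{t-l}\Big),\qquad y_t=x_t+\frac a{A_t'}(z_t-z_{t-1}).$$

**end**

---

The update of $G_m$ is the feedback rule of Kunstner [2017], applied once per stage. The new ingredient is the update of $z_t$. A standard accelerated method would take $z_t=z_0-\gamma U_t$, whereas we extrapolate $U_t$ from its averages over windows of all dyadic lengths.

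### 4.2 Convergence proof

The extrapolation controls the movement of $z_t$ at every time scale. We measure this movement by

$$V_j=2^{-j}\sum_{t=1}^K\|z_t-z_{t-2^j}\|^2 .$$

**Lemma 7** (Regret bound with a gain at every scale). *For any vectors $g_1,\dots,g_K$,*

$$a\sum_{t=1}^K\langle g_t,z_t-x^*\rangle\le\frac{\|z_0-x^*\|^2}{2\gamma}-\frac{V_0}{9\gamma}-\frac1{18\gamma}\sum_{j=0}^J\theta_jV_j .$$

*Proof:* Let $u_t=ag_t$ for $1\le t\le K$ and $u_t=0$ otherwise, and extend $U_t=\sum_{t'\le t}u_{t'}$ to all integers. The update can be written as

$$z_t-z_0=-\gamma\sum_{t'\le t}\phi(t-t')u_{t'},\qquad\phi(l)=1+\sum_{j=0}^J\theta_j(1-l/2^j)_+ .$$

Let $Y_j=2^{-j}\sum_{t\in\mathbb Z}\|U_t-U_{t-2^j}\|^2$. Then

$$\begin{aligned}\sum_t\langle u_t,z_t-z_0\rangle&\overset{(1)}=-\frac\gamma2\sum_{t,t'}\phi(|t-t'|)\langle u_t,u_{t'}\rangle-\gamma\sum_t\|u_t\|^2\\&\overset{(2)}=-\frac\gamma2\|U_K\|^2-\frac\gamma2\sum_j\theta_jY_j-\gamma Y_0 .\end{aligned}$$

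Step (1) symmetrizes the sum and uses $\phi(0)=2$. Step (2) holds because $t$ and $t'$ lie together in exactly $(2^j-|t-t'|)_+$ windows of length $2^j$.

The sequence $z_t-z_{t-2^j}$ is a linear combination of shifts of the sequence $U_t-U_{t-2^j}$. The absolute values of the coefficients sum to $3\gamma$, so the triangle inequality in $\ell_2$ gives $V_j\le9\gamma^2Y_j$. Finally, $\langle U_K,z_0-x^*\rangle-\frac\gamma2\|U_K\|^2\le\|z_0-x^*\|^2/(2\gamma)$ by Trick 15. □

The pull towards the anchors gives a second gain,

$$\Gamma=\sum_{t=1}^K\sum_{j=1}^J\eta_j\,\mathcal B(w_{j,t},x_t).$$

The terms $V_j$ will pay for the reuse of the errors, and $\Gamma$ will pay for their variance.

**Lemma 8** (Progress per stage). *Condition on the start of a stage. Suppose that $d_J$ has mean $\nabla f(y_0)$ and variance at most $\mathcal E/s_J$, for some number $\mathcal E$. Then*

$$\mathbb E[h(y_K)]\le\frac14\Big(h(y_0)+\frac{\mathcal E}{60\beta}\Big).$$

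*Proof:*

**One iteration.** Let $\mathcal L_t$ be the linearization of $f$ at $x_t$. The point $y_t$ is the convex combination

$$y_t=\frac1{A_t'}\Big(A_ty_{t-1}+az_t+\sum_{j\ge1}\eta_jw_{j,t}\Big).$$

Smoothness and $A_t'\ge1$ give

$$A_t'f(y_t)\le A_t\mathcal L_t(y_{t-1})+a\mathcal L_t(z_t)+\sum_{j\ge1}\eta_j\mathcal L_t(w_{j,t})+\frac{\beta a^2}2\|z_t-z_{t-1}\|^2 .$$

We have $\mathcal L_t(w)=f(w)-\mathcal B(w,x_t)\le f(w)$ for all $w$, and $\mathcal L_t(z_t)\le f(x^*)+\langle\nabla f(x_t),z_t-x^*\rangle$. Hence

$$\begin{aligned}A_t'h(y_t)\le{}&A_th(y_{t-1})+\sum_{j\ge1}\eta_j\big[h(w_{j,t})-\mathcal B(w_{j,t},x_t)\big]\\&+a\langle\nabla f(x_t),z_t-x^*\rangle+\frac{\beta a^2}2\|z_t-z_{t-1}\|^2 .\end{aligned}$$

**Summing over the stage.** For $0\le t<K$, the point $y_t$ is the level-$j$ anchor during $2^j$ iterations if $2^j$ divides $t$, and never otherwise. The total coefficient of $h(y_t)$ on the right is therefore $A_{t+1}+\sum_{j\ge1:\,2^j\mid t}\theta_j$. By the definition of the weights, this equals $A_t'$ for $t\ge1$ and $2$ for $t=0$. Since $A_K'=2+aK=12$,

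$$12h(y_K)\le2h(y_0)-\Gamma+a\sum_t\langle\nabla f(x_t),z_t-x^*\rangle+\frac{\beta a^2}2V_0 .$$

Let $\xi_{j,t}$ be the error of the estimate $d_j$ in use at iteration $t$. The targets of the estimates telescope, so $g_t=\nabla f(x_t)+\sum_j\xi_{j,t}$. We apply Lemma 7. The terms in $V_0$ can be dropped because $\gamma\beta a^2\le1/100$, and $\|z_0-x^*\|^2/(2\gamma)\le h(y_0)$ by Trick 14. This leaves

$$12h(y_K)\le3h(y_0)-\Gamma-\sum_{j=0}^J\sum_{t=1}^K\Big[a\langle\xi_{j,t},z_t-x^*\rangle+\frac{\eta_j}{18\gamma}\|z_t-z_{t-2^j}\|^2\Big].$$

**Handling the reuse of the errors.** The error $\xi_{j,t}$ has mean zero given everything that precedes its draw. The point $z_{t-2^j}$ is determined before that draw, because $t-2^j\le\tau_j(t)$. All second moments are finite, by induction on $t$. In expectation, we may therefore replace $x^*$ by $z_{t-2^j}$ in the inner product. Trick 15 then gives

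$$12\,\mathbb E[h(y_K)]\le3h(y_0)-\mathbb E[\Gamma]+\frac{9\gamma a^2}2\sum_{j=0}^J\sum_{t=1}^K\frac{\mathbb E\|\xi_{j,t}\|^2}{\eta_j}.$$

**Bounding the variances.** For the levels below the top,

$$\begin{aligned}\sum_{j<J}\sum_t\frac{\mathbb E\|\xi_{j,t}\|^2}{\eta_j}&\overset{(1)}\le\sum_{j<J}\sum_t\eta_j\,\mathbb E\big[\rho(w_{j,t},w_{j+1,t})^2\big]\\&\overset{(2)}\le4\beta\sum_{j<J}\sum_t\eta_j\,\mathbb E\big[\mathcal B(w_{j,t},x_t)+\mathcal B(w_{j+1,t},x_t)\big]\\&\overset{(3)}\le20\beta\,\mathbb E[\Gamma].\end{aligned}$$

- (1) is Definition 6 with $s_j=\eta_j^{-2}$.
- (2) passes through $x_t$ with the triangle inequality for $\rho$, and applies Trick 14.
- (3) uses $w_{0,t}=x_t$ and $\eta_j\le4\eta_{j+1}$.

These levels contribute at most $90\gamma\beta a^2\,\mathbb E[\Gamma]\le\mathbb E[\Gamma]$. The top level contributes at most $\frac92\gamma a^2K\eta_J\mathcal E\le\mathcal E/(20\beta)$, since $K\eta_J=\theta_J\le1$. Dividing by 12 finishes the proof. □

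**Theorem 9** (Linear convergence). *For an $r$-fold placement and any admissible shares, the output $\hat x$ of $\lceil\log_2(2/\epsilon)\rceil$ stages of Algorithm 1 satisfies $\mathbb E[h(\hat x)]\le\epsilon\Delta/2$.*

*Proof:* At the start of a stage, let

$$\mathcal E=\frac1M\sum_m\|G_m-\nabla F_m(y_0)\|^2,\qquad\Psi=h(y_0)+\frac{\mathcal E}{60\beta}.$$

The $M$ quantizations are independent, so $d_J$ has variance at most $b\mathcal E/M\le\mathcal E/s_J$. Lemma 8 gives $\mathbb E[h(y_K)]\le\Psi/4$.

To bound the next value $\mathcal E^+$, split $G_m^+-\nabla F_m(y_K)$ into three differences, passing through $\nabla F_m(y_0)$ and $\nabla F_m(x^*)$. Lemma 3, Jensen's inequality and Trick 14 give

$$\mathbb E[\mathcal E^+]\le3b\mathcal E+6\beta h(y_0)+6\beta\,\mathbb E[h(y_K)].$$

The next value of the potential thus satisfies $\mathbb E[\Psi^+]\le(\frac14+\frac3{16}+\frac1{40})\Psi\le\Psi/2$. In the first stage, $\Psi\le\Delta$. □

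### 4.3 Precise estimates from few machines

We now add sampling and quantization to the estimate described at the start of Section 4. Neither changes the number of active machines.

**Lemma 10** (Cost of an $s$-estimate). *Consider the $r$-fold placement. Let $s\ge1$ and $k=\min(M,6s^{1/r})$. An $s$-estimate can be made known to all machines as follows.*

- *Each machine is active independently with probability $k/M$.*
- *An active machine makes $O(\min(n,\lceil s/k\rceil))$ queries and sends one quantized vector of $O(D\log(2+s/k))$ bits.*
- *The other machines do nothing.*

*Proof:* Write $\delta_i=\nabla f_i(x)-\nabla f_i(y)$ and $\rho=\rho(x,y)$. Let $\delta_S$ and $\rho_S^2$ be the averages of $\delta_i$ and $\|\delta_i\|^2$ over $I_S$. Let $q=k/M$, and draw the variables $\chi_m\in\{0,1/q\}$ from the common seed.

**Choosing the weights.** For $m\in S$, define

$$\omega_{m,S}=\chi_m\prod_{m'\in S,\ m'<m}(1-\chi_{m'}),\qquad v_m=\frac1P\sum_{S\ni m}\omega_{m,S}\,\delta_S .$$

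The vector $v_m$ involves only samples stored on machine $m$, and is zero if $m$ is inactive. The sum $\sum_{m\in S}\omega_{m,S}$ telescopes to $1-\prod_{m\in S}(1-\chi_m)$, so

$$\sum_mv_m-\big(\nabla f(x)-\nabla f(y)\big)=-\frac1P\sum_S\delta_S\prod_{m\in S}(1-\chi_m).$$

The variables $1-\chi_m$ are independent, with mean zero and variance $(1-q)/q$. Their products over distinct sets are therefore centered and orthogonal, as in the decomposition of Hoeffding [1948]. So $\sum_mv_m$ is unbiased, with variance at most $((1-q)/q)^r\rho^2/P$. This is zero if $k=M$. Otherwise, since $P\ge(M/r)^r$, it is at most $(r/k)^r\rho^2\le\rho^2/(6s)$.

**Sampling inside a machine.** Let $Z_m=\frac1P\sum_{S\ni m}|\omega_{m,S}|$. Draw $S\ni m$ with probability proportional to $|\omega_{m,S}|$, draw $i$ uniformly from $I_S$, and set $X_m=Z_m\operatorname{sign}(\omega_{m,S})\delta_i$. If $Z_m=0$, set $X_m=0$. Given $\chi$, the mean of $X_m$ is $v_m$. Moreover,

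$$\mathbb E\|X_m\|^2=\frac1{P^2}\sum_{S,S'\ni m}\mathbb E|\omega_{m,S}\,\omega_{m,S'}|\;\rho_S^2 .$$

We have $|\omega_{m,S}|\le\prod_{m'\in S}(1+\chi_{m'})$, with $\mathbb E[1+\chi_m]=2$ and $\mathbb E[(1+\chi_m)^2]\le4/q$. If $|S\cap S'|=l$, the expectation in the sum is thus at most $4^rq^{-l}$. For a given $S\ni m$, at most $\binom{r-1}{l-1}M^{r-l}$ sets $S'\ni m$ meet $S$ in $l$ elements. Each $S$ occurs for $r$ values of $m$, and $k\ge1$, so

$$\sum_m\mathbb E\|X_m\|^2\le r(4r)^r\rho^2\sum_{l=1}^r\binom{r-1}{l-1}k^{-l}\le\frac{c_r\rho^2}k,\qquad c_r=r(8r)^r .$$

**Averaging and quantizing.** Let $B=\lceil3c_rs/k\rceil$. If $B<n$, let $\hat v_m$ be the average of $B$ independent copies of $X_m$. Otherwise let $\hat v_m=v_m$, computed exactly. This takes at most $2\min(B,n)$ queries. Each active machine sends $Q_{1/B}(\hat v_m)$, and the estimate is the sum of these vectors.

Sampling and quantization each add errors that are conditionally centered and independent across machines. Since $\mathbb E\|\hat v_m\|^2\le\mathbb E\|X_m\|^2$, each adds a variance of at most $c_r\rho^2/(kB)\le\rho^2/(3s)$. The three variances sum to at most $\rho^2/s$. □

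### 4.4 Counting the costs

A stage contains $K2^{-j}$ refreshes of level $j$. Equal shares would lose logarithmic factors. To avoid this, we concentrate the shares near the levels where the costs peak.

For $L\ge1$, let $j_L=\min(J,\lceil\log_4L\rceil)$. Recall that $P=\binom Mr$, and set $P=N$ for the shared placement. With $\ell=j_P+1$, take $\theta_j$ proportional to

$$2^{-j/8}+2^{-|j-j_M|/8}+2^{-|j-j_N|/8}+\frac1\ell\,2^{-(j-j_P)_+/8}.$$

These shares are admissible, because $\theta_{j+1}\ge2^{-1/8}\theta_j$.

**Lemma 11** (Sums over the levels). *For $L\in\{M,N\}$, $\nu\in\{2/3,1\}$ and $u\in\{0,1\}$,*

$$\begin{aligned}&\text{(i)}&&\sum_{j=0}^J2^{-j}\big(1+(j-j_L)_+\big)\min(s_j,L)^\nu=O(L^{\nu-1/2}),\\&\text{(ii)}&&\sum_{j=0}^J2^{-j}(1+j)^u\min(s_j,P)^{1/2}=O(\ell^{2+u}),\\&\text{(iii)}&&\sum_{j=0}^J2^{-j}(1+j)\,s_j^{1/3}=O(1).\end{aligned}$$

*Proof:* The normalizing constant of the shares is $O(1)$. Hence

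$$s_j=O(2^{9j/4}),\qquad s_j=O(4^j2^{|j-j_L|/4}),\qquad s_j=O(\ell^24^j)\ \text{ for }j\le j_P .\tag{$*$}$$

The first bound gives (iii).

In (i), a term with $j\le j_L$ is $O(2^{(2\nu-1)j_L}2^{-(j_L-j)/6})$ by the second bound, and $2^{j_L}\le2\sqrt L$. Terms with $j>j_L$ exist only if $2^{j_L}\ge\sqrt L$, and they sum to $O(L^\nu2^{-j_L})$.

In (ii), each of the $\ell$ terms with $j\le j_P$ is $O(\ell^{1+u})$ by the third bound. The remaining terms exist only if $2^{j_P}\ge\sqrt P$, and they sum to $O(\ell^u)$. □

*Proof of Theorem 4(a):* Run Algorithm 1 with the estimates of Lemma 10. Every machine receives all the quantized vectors, so it can keep its own copy of the state. A machine sends all its vectors for an iteration together, at the end of that iteration. By Theorem 9, it is enough to bound the costs of one stage. A stage has at most $K=O(\sqrt\kappa)$ rounds.

**Time and work.** A refresh of level $j<J$ takes time

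$$O\big(\min(s_j,N)/M+\min(s_j,P)^{1-1/r}\big)$$

and expected work $O(\min(s_j,N))$. By (i), the work totals $O(\sqrt{N\kappa})$, and the first term of the time totals $O(\sqrt{N\kappa}/M)$.

The second term totals $O(K)$ for $r=1$, and $O(K\log^2M)$ for $r=2$ by (ii). For $r=3$, use $P\le N$ and (i) with $\nu=2/3$. The total is $O(KN^{1/6})$, which is $O(\sqrt{N\kappa}/M)$ because $M=O(N^{1/3})$.

**Messages and bits.** A refresh of level $j<J$ sends $O(\min(s_j,P)^{1/r})$ vectors in expectation. By $(*)$, each vector has $O(D(1+j))$ bits. For $r=1$, it has only $O(D(1+(j-j_M)_+))$ bits. The entries of the table follow from (i) for $r=1$, from (ii) for $r=2$, and from (iii) for $r=3$.

**The top level.** It takes time $n$ and work $rN$. By $(*)$, it sends $M$ vectors of $O(D\log(2+\kappa/M))$ bits. Since $\kappa\ge N\ge(M/r)^r$, these costs are within the stated bounds.

**Worst-case costs.** The bounds on work, messages and bits depend only on which machines are active. These choices can be drawn in advance for all stages. By Markov's inequality, with probability at least $1/2$ all three bounds are at most six times their means. We draw the seed conditionally on this event, which at most doubles $\mathbb E[h(\hat x)]$. □

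The assumption $\kappa\ge N$ was used only to absorb the top level. The upper bounds therefore hold for every $\kappa$ once the cost of that level is added.

*Proof of Theorem 5(a):* Machine 1 runs Algorithm 1 with an exact top-level gradient. By Lemma 8 with $\mathcal E=0$, each stage divides the expected gap by four.

A refresh of level $j$ uses $n_j=\min(N,\lceil s_j\rceil)$ samples drawn without replacement, which gives an $s_j$-estimate. Note that $n_J=N$. The samples are divided evenly among

$$k_j=\min\big(M,\lceil n_j/(B2^j)\rceil\big)$$

machines, including machine 1. If $k_j=1$, nothing is sent. Otherwise machine 1 sends at most two points and each helper returns one sum, for a total of at most $3n_j/(B2^j)$ messages. The refresh takes time $O(\min(N,B2^j)+n_j/M)$.

By (i), the time of a stage is

$$O\Big(K\sum_j\min(2^{-j}N,B)+K\sqrt N/M\Big)=O\big(KB\log N+K\sqrt N/M\big).$$

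The number of messages is at most $(3K/B)\sum_j4^{-j}n_j$, which is $O(K\ell^3/B)$ by $(*)$. Taking $k_j=1$ at all levels gives the protocol with no messages. □

**Comparison with earlier methods.** Table 1 gives the costs for $\kappa\ge N\ge M^2$ and large $D$. Communication is measured in full vectors, so a sparsified message counts as a fraction of one.

| Method | Copies | Parallel time | Communication |
|---|---|---|---|
| QDGD-F [Kunstner, 2017] | 1 | $N\kappa/M$ | $M\kappa$ |
| VR-DIANA [Horváth et al., 2019] | 1 | $\kappa$ | $\kappa$ |
| Mini-batch Katyusha [Allen-Zhu, 2017] | 1 | $\sqrt{N\kappa}/M$ | $M\sqrt\kappa$ |
| ADIANA [He et al., 2023] | 1 | $N\sqrt\kappa/M$ | $\sqrt{M\kappa}$ |
| Algorithm 1 | 1 | $\sqrt{N\kappa}/M$ | $\sqrt{M\kappa}$ |
| Algorithm 1, for $N\ge\binom M3$ | 3 | $\sqrt{N\kappa}/M$ | $\sqrt\kappa$ |

Table 1: **Cost per constant-factor reduction of the error.** Logarithmic factors are omitted for the earlier methods.

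**Adapting to the system.** With one or three copies, the same protocol minimizes every nonnegative combination of $T$, $W$, $R$ and $C$ up to a constant. It does not need to know the prices.

With shared data, the prices matter. If a step costs $p_g$ and a message costs $p_m$, Theorem 5 shows that the optimal total cost is, up to logarithmic factors,

$$\Lambda\cdot\min\Big\{p_g\sqrt{N\kappa},\ \ p_g\big(\sqrt\kappa+\sqrt{N\kappa}/M\big)+\sqrt{p_gp_m\kappa}\Big\}.$$

It is attained either by one machine working alone or by the choice $B=\lceil\sqrt{p_m/p_g}\,\rceil$.

## 5 Conclusion

On partitioned data, the conflict between sampling and quantization can be removed entirely. Once gradient estimates are reused on all time scales, computation and communication reach their separate optima together. Communication can then be lowered further by adding storage, and a constant number of copies saves a factor $\sqrt M$. When all the data is shared, computation and communication can be exchanged along $TC\approx\kappa$.

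The results have several limits. Logarithmic gaps remain for two copies and for shared data, and the shared-data protocol sends unquantized vectors. The lower bounds assume $\kappa\ge N$ and high dimension. They count messages of any length, so they do not show that our bit counts are optimal among all protocols. We do not charge for vector arithmetic, for the $O(\sqrt\kappa)$ vectors kept by the update of $z_t$, or for placing the copies. The constants are not optimized, and we report no experiments.

Two natural questions are whether the logarithms are needed with two copies, and how the trade-off evolves as the number of copies grows from three to $M$.

## References

D. Alistarh, D. Grubic, J. Li, R. Tomioka, and M. Vojnovic. QSGD: Communication-efficient SGD via gradient quantization and encoding. 2017.

Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. 2017.

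Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. 2015.

R. Bitar, M. Wootters, and S. El Rouayheb. Stochastic gradient coding for straggler mitigation in distributed learning. 2020.

Y. He, X. Huang, and K. Yuan. Unbiased compression saves communication in distributed optimization: When and how much? arXiv:2305.16297, 2023.

H. Hendrikx, F. Bach, and L. Massoulié. An optimal algorithm for decentralized finite sum optimization. arXiv:2005.10675, 2020.

W. Hoeffding. A class of statistics with asymptotically normal distribution. 1948.

S. Horváth, D. Kovalev, K. Mishchenko, S. Stich, and P. Richtárik. Stochastic distributed learning with gradient quantization and variance reduction. arXiv:1904.05115, 2019.

R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. 2013.

F. Kunstner. Fully quantized distributed gradient descent. Report supervised by M. Jaggi and S. Stich, 2017.

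G. Lan and Y. Zhou. An optimal randomized incremental gradient method. 2018.

J. D. Lee, Q. Lin, T. Ma, and T. Yang. Distributed stochastic variance reduced gradient methods by sampling extra data with replacement. 2017.

S. Li, M. A. Maddah-Ali, Q. Yu, and A. S. Avestimehr. A fundamental tradeoff between computation and communication in distributed computing. 2018.

Z. Li, D. Kovalev, X. Qian, and P. Richtárik. Acceleration for compressed gradient descent in distributed and federated optimization. arXiv:2002.11364, 2020.

H. Lin, J. Mairal, and Z. Harchaoui. A universal catalyst for first-order optimization. 2015.

K. Mishchenko, E. Gorbunov, M. Takáč, and P. Richtárik. Distributed learning with compressed gradient differences. 2019.

Y. Nesterov. Introductory Lectures on Convex Optimization. 2004.

X. Qian, P. Richtárik, and T. Zhang. Error compensated distributed SGD can be accelerated. 2021.

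B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. 2016.

B. Woodworth, B. Bullins, O. Shamir, and N. Srebro. The min-max complexity of distributed stochastic convex optimization with intermittent communication. 2021.

M. Ye and E. Abbe. Communication-computation efficient gradient coding. 2018.

D. Zhou, P. Xu, and Q. Gu. Stochastic nested variance reduction for nonconvex optimization. 2018.

# Appendix

## A Lower Bounds

We use the chain function of Nesterov [2004]. We split it among machines as in Arjevani and Shamir [2015], take direct sums as in Lan and Zhou [2018], and hide it by a random rotation as in Woodworth and Srebro [2016]. The bounds on $T$ and $W$, and those for partitioned data, are versions of known results. We prove them here so that all the bounds hold in the model of Definition 2.

### A.1 Hard instances

An instance consists of finitely many chains, indexed by $c$, each of length $L'$. Chain $c$ has vectors $u_{c,1},\dots,u_{c,L'}$. Together, all these vectors form a uniformly random orthonormal family in $\mathbb R^D$. Link $k$ of chain $c$ is the function

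$$\varphi_{c,k}(x)=\big(|\langle u_{c,k}-u_{c,k+1},x\rangle|-2\lambda\|x\|\big)_+^2,$$

where $\lambda>0$ is small. Each link is assigned to exactly $pN$ samples, independently of the vectors, and

$$f_i(x)=\alpha\|x\|^2-\sum_c\langle u_{c,1},x\rangle+\frac\beta{16}\sum_{(c,k)\text{ assigned to }i}\varphi_{c,k}(x).$$

We check that these functions are admissible. Write $v=u_{c,k}-u_{c,k+1}$ and $\bar x=x/\|x\|$. A link has a Lipschitz gradient, and its Hessian is almost everywhere either zero or

$$2(\pm v-2\lambda\bar x)(\pm v-2\lambda\bar x)^\top-4\lambda\frac{\sqrt{\varphi_{c,k}(x)}}{\|x\|}(I-\bar x\bar x^\top).$$

This matrix is within $O(\lambda)$ of $2vv^\top$ in operator norm. The sum of $2vv^\top$ over all links is at most $8I$. Since $\kappa\ge8$, every $f_i$ is $\alpha$-strongly convex and $\beta$-smooth once $\lambda$ is small enough, independently of $D$.

Each machine has a *front* on each chain, initially equal to 1. Fronts change in two ways.

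- If its front is $k$ and it queries a sample that holds link $k$, its front becomes $k+1$.
- When it receives a message, its front becomes the maximum of its own and the sender's.

An execution is *regular* if every query point and the output $x$ satisfy $|\langle u_{c,k},x\rangle|\le\lambda\|x\|$ for all $k$ beyond the front, on chain $c$, of the machine choosing $x$. In a regular execution, links whose index exceeds the front contribute nothing to an answer.

### A.2 Progress needed for accuracy

**Lemma 12** (Most executions are regular). *Fix $T$, $\lambda$ and the chains with their assignment. If $D$ is large enough, the execution of any protocol is regular with probability at least $3/4$.*

*Proof:* Fix the seed. A *record* lists, for each step, the sample queried by each machine and the machines that speak. A record determines all the fronts. The number of records is finite and does not depend on $D$.

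Given a record, define its *replay* as follows. Apply the rules of the protocol, but force the queried samples and the speakers to follow the record, replacing any missing point or message by 0. Answer each query after deleting the links whose index exceeds the machine's front.

By induction on the steps, a point $x$ chosen in a replay is a function of the vectors within the fronts of the machine choosing it. Given those vectors, each other vector $u$ is uniform on the unit sphere of their orthogonal complement. Markov's inequality shows that $|\langle u,x\rangle|>\lambda\|x\|$ has probability at most $2/(\lambda^2D)$, for large $D$.

By a union bound, with probability at least $3/4$ this happens in no replay. In that case, a second induction shows that the true execution equals the replay of its own record. It is therefore regular. □

**Lemma 13** (Accuracy requires progress). *Fix a number $L$. Choose $L'$ large enough, and then $\lambda$ small enough. Suppose that, with probability at least $1/2$, the execution is regular and the final fronts of machine 1 have average at most $L$ over the chains. If the protocol is $\epsilon$-accurate, then*

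$$L\ge\frac{\sqrt{p\kappa}}8\ln\frac1{30\epsilon}.$$

*Proof:* First take $\lambda=0$ and infinite chains. The minimizer then has coordinates proportional to $\zeta^k$ on each chain, where $\zeta\in(0,1)$ solves

$$\zeta+1/\zeta-2=16/(p\kappa).$$

In particular, $\ln(1/\zeta)\le4/\sqrt{p\kappa}$. The initial gap is

$$h(0)=\Big(\alpha+\frac{p\beta}{16}(1-\zeta)^2\Big)\|x^*\|^2=\alpha(1+\zeta)\|x^*\|^2\le2\alpha\|x^*\|^2 .$$

Let $\Pi$ project onto the vectors beyond the final fronts. If these fronts have average at most $L$, Jensen's inequality gives $\|\Pi x^*\|^2\ge\zeta^{2L}\|x^*\|^2$.

For finite $L'$ and positive $\lambda$, the minimizer lies in the span of the chains, by symmetry. By strong convexity, its coordinates and $h(0)$ are arbitrarily close to the values above when $L'$ is large and then $\lambda$ is small. This approximation does not depend on $D$.

Regularity gives $\|\Pi\hat x\|\le\lambda'\|\hat x\|$, where $\lambda'$ is $\lambda$ times the square root of the number of vectors. Hence

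$$(1+\lambda')\|\hat x-x^*\|\ge\|\Pi x^*\|-\lambda'\|x^*\|.$$

With suitable $L'$ and $\lambda$, Trick 14 now gives $h(\hat x)\ge\zeta^{2L}h(0)/5$ on the event in the statement.

All samples have the same gradient at 0, so $\Delta\le3h(0)$. The value $h(0)$ is the same for all the random instances. Averaging the accuracy guarantee over them gives $\epsilon\ge\zeta^{2L}/30$. □

In every instance below, $p\kappa\ge1$. For $\epsilon\le\epsilon_0$, Lemma 13 thus gives $L=\Omega(\sqrt{p\kappa}\Lambda)$, and additive constants in $L$ can be ignored.

### A.3 Proof of Theorem 4(b)

**Work.** Take $N$ chains, and assign all the links of chain $i$ to sample $i$, so that $p=1/N$. A query advances at most one chain, by one. We may take $L=1+W/N$, which gives $W=\Omega(\sqrt{N\kappa}\Lambda)$.

**Time.** Take one chain, and assign every link to every sample. Then $p=1$ and $L=1+T$, so $T=\Omega(\sqrt\kappa\Lambda)$. We also have $T\ge W/M$. These two arguments apply to every placement.

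**Rounds.** Split the machines into $H\le4r$ classes of size at most $\lfloor M/(2r)\rfloor$. A class stores at most $N/2$ distinct samples. Take one chain, and assign link $k$ to $\lceil N/2\rceil$ samples that are not stored in class $k\bmod H$. Then $p\ge1/2$.

No machine can cross $H$ consecutive links by its own queries. Its front therefore exceeds the largest front broadcast so far by less than $H$. We may take $L=4r(R+1)$, which gives $C\ge R=\Omega(\sqrt\kappa\Lambda)$.

**Messages with one copy.** Take $\lfloor M/2\rfloor$ chains. Assign the odd links of chain $c$ to the samples of machine $2c-1$, and its even links to the samples of machine $2c$. Then $p=1/M$.

Neither of these machines can cross two consecutive links of chain $c$, and the others cannot cross any. Every front on chain $c$ is thus at most 2 plus the number of messages sent by this pair. We may take $L=2+3C/M$, which gives $C=\Omega(\sqrt{M\kappa}\Lambda)$. □

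### A.4 Proof of Theorem 5(b)

The first bound on $T$ was proved above. If $C=0$, only the queries of machine 1 affect its fronts, and the instance used for the work gives $T=\Omega(\sqrt{N\kappa}\Lambda)$. Assume from now on that $C\ge1$.

**Hiding the links.** Fix $H\le N$ disjoint groups of $\lfloor N/H\rfloor$ samples. Take one chain, and assign link $k$ to group $\sigma_k$, where the $\sigma_k$ are independent and uniform. Then $p\ge1/(2H)$.

**Describing a fast execution.** Suppose that the execution is regular and that the final front of machine 1 exceeds an integer $L$. Trace that front backwards. We find steps $t_1<\dots<t_L$ and machines $m_1,\dots,m_L$ such that the query of $m_k$ at step $t_k$ raises its front from $k$ to $k+1$. Each change $m_{k+1}\ne m_k$ uses a different message, so there are at most $C$ changes.

The *description* of the execution consists of these steps and machines, together with the step and sender of every message. The number of possible descriptions is at most

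$$\binom TL\,2^LM^{C+1}(MT+1)^C\le\Big(\frac{2eT}L\Big)^L(2MT)^{2C+1}.$$

**The description determines $\sigma_1,\dots,\sigma_L$.** Fix the seed and the vectors, and suppose that $\sigma_1,\dots,\sigma_{k-1}$ are known. The query of $m_k$ at step $t_k$ depends on its own earlier answers and on the messages sent before step $t_k$. Those messages depend in turn on earlier messages and on their senders' answers.

Fronts never decrease, and $m_k$ has front $k$ just before this query. Every one of these answers therefore left its machine with a front of at most $k$. By regularity, it involved only links of index less than $k$.

The description says who spoke at each step, so we can recompute these answers and messages in order. This reveals the sample queried by $m_k$ at step $t_k$, and its group is $\sigma_k$.

**Concluding.** There are $H^L$ equally likely values of $(\sigma_1,\dots,\sigma_L)$. A regular execution with front above $L$ therefore has probability at most

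$$\Big(\frac{2eT}{HL}\Big)^L(2MT)^{2C+1}.$$

This is at most $1/4$ for $L=\lceil4eT/H+(2C+1)\log_2(2MT)+2\rceil$. By Lemmas 12 and 13, there is a universal $c_0>0$ such that

$$\frac TH+C\log(2MT)\ge c_0\sqrt{\kappa/H}\,\Lambda\qquad\text{for all integers }1\le H\le N .$$

Take $H=\lceil4T^2/(c_0^2\kappa\Lambda^2)\rceil$. If $H>N$, then $T=\Omega(\sqrt{N\kappa}\Lambda)$. Otherwise the inequality applies, and $T/H$ is at most half of its right-hand side. Since $T=\Omega(\sqrt\kappa\Lambda)$, we also have $H=O(T^2/(\kappa\Lambda^2))$. Hence $C\log(2MT)=\Omega(\kappa\Lambda^2/T)$. □

## B Tricks

The proofs use the following standard facts.

**Trick 14** (Nesterov [2004], Section 2.1). *The function $\rho$ satisfies the triangle inequality, and*

$$\rho(x,y)^2\le2\beta\,\mathcal B(y,x),\qquad\|\nabla f(x)\|^2\le\rho(x,x^*)^2\le2\beta h(x),\qquad\frac\alpha2\|x-x^*\|^2\le h(x).$$

**Trick 15.** *For all vectors and all $c>0$,*

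$$|\langle u,v\rangle|\le c\|v\|^2+\frac{\|u\|^2}{4c},\qquad\Big\|\sum_{l=1}^kv_l\Big\|^2\le k\sum_{l=1}^k\|v_l\|^2 .$$
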